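# Cost-Sensitive Online Active Learning with Optimal Margin-Dependent Label Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cost-sensitive online active learner should make few expensive mistakes and request few labels. The main theorem of Zhao and Hoi (KDD 2013) addresses the first goal: it bounds the weighted mistakes of their CSOAL algorithm on an arbitrary stream, but does not bound its labels. We give an algorithm, with the same running time, that bounds both in terms of any linear comparator. The label term is a sum of inverse squared margins of the comparator. It never exceeds the length of the stream and can be polynomially smaller. The bound assumes no noise model and does not depend on the dimension. We prove that it is optimal up to an absolute constant for every separable distribution of margins, every cost ratio and every price of a label. We also remove the need for tuning, at a doubly logarithmic loss.

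**Keywords:** Cost-Sensitive Learning, Online Learning, Active Learning, Label Complexity

## 1. INTRODUCTION

A detector of malicious URLs reads a long stream in which attacks are rare, a miss costs more than a false alarm, and each label requires human work. Most of the stream is easy to classify. A good detector should spend few labels on that part, even when the stream follows no statistical model.

Zhao and Hoi [18] proposed CSOAL for this task. Let a mistake in round $t$ cost $\rho_t=\rho\ge1$ on a positive example and $\rho_t=1$ on a negative one, and let $K$ be the total cost of the mistakes. CSOAL queries with probability $\delta/(\delta+|p_t|)$, where $p_t$ is its current score. Their Theorem 1 states that, for unit-norm instances, $C\ge\rho$ and every $\mathbf w$,

$$\mathbb E[K]\le\frac1\delta\Big\{\Big(\frac{1+\delta}2\Big)^2\|\mathbf w\|^2+(1+\delta)C\sum_{t=1}^T\ell_t(\mathbf w)\Big\},\tag{1}$$

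where $\ell_t(\mathbf w)=\max(0,\rho_t-y_t\mathbf w\cdot\mathbf x_t)$.

The number $Q$ of queries does not appear in (1). Other analyses of this type of rule express $\mathbb E[Q]$ through the learner's own scores [4, 17]. Those scores may stay small on a very easy stream, so such expressions do not guarantee that easy data saves labels.

In this paper we charge a price $\kappa\ge0$ for each label and prove that, for every comparator,

$$\mathbb E[K+\kappa Q]\le 2L+\frac{4\rho R^2}{\delta}+\frac{\kappa\delta}{2}G.\tag{2}$$

Here $\delta\le\min\{1,1/(12\kappa)\}$ is a sampling parameter, $L$ is the comparator's weighted hinge loss, and $R$ is its normalized length. The quantity $G\le T$ is a weighted sum of its inverse squared margins. We show three further facts.

- At $\kappa=0$, the bound is at most $80/\rho$ times (1) on any stream containing a positive example.
- With $B\ge144\rho R^2$ expected labels, the mistakes cost $O(L+\rho R^2+\rho R^2G/B)$. Thus $O(G+\rho R^2)$ labels preserve the order of the fully supervised bound.
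- For each separable distribution of margins, the tuned bound, or else a constant prediction, is minimax optimal up to an absolute constant.

Section 2 discusses earlier work, and Section 3 gives the algorithms. Section 4 proves the upper and lower bounds. Section 5 works through an example, and Section 6 concludes.

## 2. RELATED WORK

Our results draw on online active learning and on cost-sensitive learning.

### 2.1 Online Active Learning

The rule $\delta/(\delta+|p_t|)$ is due to Cesa-Bianchi, Gentile and Zaniboni [4]. It was combined with passive-aggressive updates [6] in [18, 11]. Label-efficient forecasting [5] controls the number of queries by sampling at a fixed rate.

The closest joint guarantee we know for linear comparators and arbitrary labels is that of Gappletron [13]. With each request counted as a mistake, its expected number of mistakes exceeds the comparator's surrogate loss by $O(R^2+R\sqrt T)$. For $\rho=\kappa=1$, our tuned bound replaces $T$ by $G$, at the expense of a constant factor on the loss.

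Label bounds that depend on the difficulty of the stream are known under stochastic assumptions. Examples are a linear model for the label noise [3, 8] and an expert that is better than the others in expectation [2]. To our knowledge, no earlier bound depends on the comparator's margin distribution while allowing arbitrary labels and arbitrary dimension.

Several of our ingredients have precedents. Query rules involving an inverse squared gap occur in stochastic active learning [1, 8]. Learning from one's own predictions goes back to Scudder [12] and is used for active learning in [7]. Our aggregation step builds on weighted majority [10] and its label-efficient form [5]. Hiding blocks of one class among the other is a device from apple tasting [9].

### 2.2 Cost-Sensitive Online Learning

Fully supervised bounds with class-weighted hinge losses appear in [14, 19]. Sampling in proportion to cost is due to Zadrozny, Langford and Abe [15]. Query rules that depend on the predicted class were studied by Zhang, Yang and Srinivasan [16], and with second-order updates in OA3 [17].

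Our gain of a factor of order $\rho$ over (1) comes from these familiar ideas and a bias coordinate. The main contribution is the term $G$ and its optimality.

## 3. FRAMEWORK OF INVERSE-SQUARE ACTIVE LEARNING

### 3.1 Overview

The algorithm rests on two observations. First, correcting a mistake made with score $p$ reduces the squared distance to a good comparator by about $(1+|p|)^2$. It is therefore enough to look for such a mistake with probability proportional to $(1+|p|)^{-2}$.

Second, the learner's scores must grow wherever the comparator's scores are large. Passive-aggressive updates do not ensure this. If one negative instance is repeated $T$ times, CSOAL stops at score $-1$ and makes at least $\delta T/(1+\delta)$ expected queries. We therefore add a small step toward the predicted label in every round. This is a gradient step on the cost of querying. When the prediction is wrong, the occasional correction outweighs it in expectation.

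### 3.2 Problem Formulation

The stream $(\mathbf x_t,y_t)_{t\le T}$ is arbitrary but fixed in advance, with $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$ and $y_t\in\{-1,+1\}$. The learner sees $\mathbf x_t$, predicts $\hat y_t$, and may then query $y_t$. Write $m_t=\mathbb I_{(\hat y_t\ne y_t)}$, so that $K=\sum_t\rho_tm_t$. Let $T_p$ and $T_n$ be the numbers of positive and negative examples.

Both performance measures of [18] are functions of $K$. With error costs $c_p,c_n$ and $\rho=c_p/c_n$, we have $cost=c_nK$. With weights $\eta_p+\eta_n=1$ on sensitivity and specificity and $\rho=\eta_pT_n/(\eta_nT_p)$, we have $sum=1-\eta_nK/T_n$. All our upper bounds therefore transfer to these measures.

A *comparator* is a vector $\mathbf w$ together with target scores $a<b$ for the negative and positive classes. The targets in (1) are $(a,b)=(-1,\rho)$. Put $\Delta=b-a$ and $z_t=\mathbf w\cdot\mathbf x_t$, and define:

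| | $\lambda_t$ | $D_t$ | $g_t$ |
|---|---|---|---|
| $y_t=+1$ | $2(b-z_t)_+/\Delta$ | $\max(z_t,b)-a$ | $(\Delta/D_t)^2/\rho$ |
| $y_t=-1$ | $2(z_t-a)_+/\Delta$ | $b-\min(z_t,a)$ | $(\Delta/D_t)^2$ |

Thus $\lambda_t$ is the hinge loss after the targets are rescaled to $\pm1$. When this loss is zero, $D_t$ is the distance from the score to the opposite target. The quantities in (2) are

$$L=\sum_t\rho_t\lambda_t,\qquad R^2=\frac{4\|\mathbf w\|^2+(a+b)^2}{\Delta^2},\qquad G=\sum_tg_t.$$

Since $D_t\ge\Delta$, we always have $G\le T$.

### 3.3 ISAL Algorithms

Let $\tilde{\mathbf x}_t=(\mathbf x_t,1)/\sqrt2$ and $\operatorname{sign}(0)=+1$. Algorithm 1 accepts a factor $\theta_t\in[0,1]$, chosen before the coin of round $t$ is drawn. This factor is needed only by Algorithm 2. When Algorithm 1 runs alone, $\theta_t=1$.

**Algorithm 1: Inverse-Square Active Learning (ISAL).**

**Input:** $\rho\ge1$, $\kappa\ge0$, $\beta\in(0,1)$ and $\delta\in(0,1]$, with $\kappa\delta\le\beta/6$.

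**Initialization:** $\mathbf v_1=\mathbf 0$ and $\varepsilon=2\kappa\delta/\rho$.

For $t=1,\dots,T$:

1. Compute $p_t=\mathbf v_t\cdot\tilde{\mathbf x}_t$ and $s_t=1+|p_t|$. Predict $\hat y_t=\operatorname{sign}(p_t)$.
2. Set $q_t=\delta/s_t^2$ if $\hat y_t=-1$, and $q_t=\delta/(\rho s_t^2)$ otherwise.
3. Draw $Z_t\sim\mathrm{Bernoulli}(\theta_tq_t)$, and query $y_t$ if $Z_t=1$.
4. Update
$$\mathbf v_{t+1}=\mathbf v_t+\tau_t\hat y_t\tilde{\mathbf x}_t,\qquad\tau_t=\beta\Big(\frac{\varepsilon\theta_tq_t}{s_t}-s_tZ_tm_t\Big).$$

The update uses the true label only when it has been queried.

The best $\delta$ depends on the comparator. Running several copies and granting all their requests would multiply the number of labels. Algorithm 2 instead queries at the median requested rate. Throughout, $\delta_0=\min\{1,1/(12\kappa)\}$, and a positive number divided by zero is $+\infty$.

**Algorithm 2: ISAL without tuning.**

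**Input:** $\rho$, $\kappa$ and $T\ge2$.

**Initialization:** Start $N=1+\lceil\log_2T\rceil$ copies of Algorithm 1, with $\beta=1/2$ and $\delta_i=2^{-i}\delta_0$ for $0\le i<N$. Give each copy weight 1. Set
$$\varphi=\min\Big\{1,\ \rho/\kappa,\ \sqrt{\rho\ln N/(\kappa T)}\Big\}.$$

For $t=1,\dots,T$:

1. Obtain each copy's prediction and rate $q_{t,i}$. Predict the weighted majority label $\hat y_t$.
2. Let $\bar q_t$ be a weighted median of the rates of the copies that predict $\hat y_t$. For these copies set $\theta_{t,i}=\min\{1,\bar q_t/q_{t,i}\}$. For the others set $\theta_{t,i}=0$.
3. Draw $\xi_t$ uniformly from $(0,1)$, and query if $\xi_t\le\max\{\bar q_t,\varphi\}$.
4. Update copy $i$ with $Z_{t,i}=\mathbb I_{(\xi_t\le\theta_{t,i}q_{t,i})}$. Multiply its weight by $1-\hat c_{t,i}/2$, where
$$\hat c_{t,i}=\frac{\theta_{t,i}}{2\rho}\big(\rho_tm_t\mathbb I_{(\xi_t\le\varphi)}+\varphi\kappa q_{t,i}\big).$$

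Since $\theta_{t,i}q_{t,i}\le\bar q_t$, every label used in step 4 is available.

### 3.4 Time and Space Complexity

Algorithm 1 uses $O(d)$ space and $O(d)$ time per round, as CSOAL does. On sparse data its time per round is linear in the number of nonzero features. Algorithm 2 multiplies both costs by $O(\log T)$.

## 4. ANALYSIS OF THEORETICAL BOUNDS

We start with an inequality for a single round. Fix a comparator and put

$$\mathbf u=\frac{2\sqrt2}{\Delta}\Big(\mathbf w,-\frac{a+b}2\Big),\qquad\mu_t=y_t\,\mathbf u\cdot\tilde{\mathbf x}_t.$$

Substitution into the definitions gives

$$\|\mathbf u\|^2=2R^2,\qquad\lambda_t=(1-\mu_t)_+,\qquad1+\mu_t+\lambda_t=2D_t/\Delta.\tag{3}$$

Let $P_t=\|\mathbf v_t-\mathbf u\|^2-\|\mathbf v_{t+1}-\mathbf u\|^2$, and let $\mathbb E_t$ denote expectation given all coins before round $t$.

**LEMMA 1.** *In every round of Algorithm 1,*

$$(1-\beta)\,\theta_t(\rho_tm_t+\kappa q_t)\le\frac{\rho}{2\beta\delta}\mathbb E_t[P_t]+\rho_t\lambda_t+\frac{\kappa\delta}4g_t.$$

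PROOF. We drop the index $t$, except on $\rho_t$, and write $r=\theta q$. Note that $r\le\delta\le1$, $s\ge1$ and $\varepsilon\le\beta/3$. Expanding the square and using $\hat yp=s-1$ gives

$$P\ge2\tau(\hat y\,\mathbf u\cdot\tilde{\mathbf x}+1-s)-\tau^2.\tag{4}$$

*Correct prediction.* Here $\tau=\beta\varepsilon r/s$ and $\hat y\,\mathbf u\cdot\tilde{\mathbf x}=\mu$. Let $X=2D/(\Delta s)>0$. By (3), $(1+\mu)/s=X-\lambda/s$, so (4) yields

$$P/\beta\ge2\varepsilon r(X-1)-2\varepsilon r\lambda-\beta\varepsilon^2r.$$

The AM–GM inequality gives $2X+X^{-2}\ge3$, that is, $2(X-1)\ge1-X^{-2}$. Since $\hat y=y$, the definitions of $q$ and $g$ give $rX^{-2}=\theta\delta g/4$. Hence

$$P/\beta\ge(1-\beta)\varepsilon r-\varepsilon\delta g/4-2\varepsilon r\lambda.$$

Multiply by $\rho/(2\delta)$ and use $\rho\varepsilon/(2\delta)=\kappa$. The claim follows because $2\kappa r\le2\kappa\delta\le1\le\rho_t$.

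*Mistake.* Here $\hat y\,\mathbf u\cdot\tilde{\mathbf x}=-\mu$ and $rs^2=\theta\delta\rho_t/\rho$. The first two moments of $\tau$ are

$$\mathbb E_t[\tau]=-\beta r(s-\varepsilon/s),\qquad\mathbb E_t[\tau^2]=\beta^2\big(rs^2-2\varepsilon r^2+\varepsilon^2r^2/s^2\big)\le\beta^2rs^2.$$

We have $\mu-1+s\ge s-\lambda$ and $0<s-\varepsilon/s\le s$. Thus (4) gives

$$\begin{aligned}\mathbb E_t[P]/\beta&\ge2r(s-\varepsilon/s)(s-\lambda)-\beta rs^2\\&\ge(2-\beta)rs^2-2\varepsilon r-2rs\lambda\\&\ge2(1-\beta)rs^2+\varepsilon r-2rs^2\lambda.\end{aligned}$$

The last step uses $3\varepsilon r\le\beta rs^2$. After multiplication by $\rho/(2\delta)$, the right side becomes $(1-\beta)\theta\rho_t+\kappa r-\theta\rho_t\lambda$, which implies the claim. □

Summing this inequality gives the main theorem.

**THEOREM 1.** *For every stream and every comparator, Algorithm 1 satisfies*

$$(1-\beta)\,\mathbb E[K+\kappa Q]\le L+\frac{\rho R^2}{\beta\delta}+\frac{\kappa\delta}4G.$$

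*For general factors $\theta_t$, the same bound holds with $\sum_t\theta_t(\rho_tm_t+\kappa q_t)$ in place of $K+\kappa Q$.*

PROOF. Sum Lemma 1 over $t$ and take expectations. The sum $\sum_tP_t$ telescopes and is at most $\|\mathbf u\|^2=2R^2$. When all $\theta_t=1$, we have $\mathbb E[Q]=\mathbb E\sum_tq_t$. □

**Remarks.** Taking $\beta=1/2$ gives (2). Smaller values of $\beta$ bring the coefficient of $L$ arbitrarily close to 1.

To compare with (1), take $\kappa=0$, targets $(-1,\rho)$ and sampling parameter $\delta'=\min\{\delta,1\}$. Write $\Lambda=\sum_t\ell_t(\mathbf w)$. Then $L\le2\Lambda$ and $\rho R^2\le4\|\mathbf w\|^2/\rho+\rho$. If the stream contains a positive example, then $\rho-\|\mathbf w\|\le\Lambda$, and hence $\rho^2\le\|\mathbf w\|^2+2\rho\Lambda$. So (2) gives

$$\mathbb E[K]\le\frac{20\|\mathbf w\|^2+12\rho\Lambda}{\rho\delta'}.$$

The right side of (1) is at least $(\|\mathbf w\|^2/4+\rho\Lambda)/\delta'$. The ratio of the two bounds is therefore at most $80/\rho$.

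We next choose the parameters, first for a given price and then for a given budget. Define

$$\Phi=L+(1+\kappa)\rho R^2+R\sqrt{\kappa\rho G}.$$

Since (2) is increasing in $L$, $R$ and $G$, they may be replaced below by upper bounds. In particular, we may assume $R>0$.

**THEOREM 2.** *Run Algorithm 1 with $\beta=1/2$.*

*(a) The choice $\delta_*=\min\{\delta_0,R\sqrt{\rho/(\kappa G)}\}$ gives $\mathbb E[K+\kappa Q]\le48\Phi$.*

*(b) For every $B\ge144\rho R^2$, there are $\delta$ and $\kappa$, depending only on $\rho,L,R,G,B$, such that*

$$\mathbb E[Q]\le B,\qquad\mathbb E[K]\le12\Big(L+\rho R^2+\frac{\rho R^2G}{B}\Big).$$

PROOF. For (a), we have $1/\delta_*\le1+12\kappa+\sqrt{\kappa G/\rho}/R$. Therefore

$$2L+4\rho R^2/\delta_*+\kappa\delta_*G\le48\Phi,\tag{5}$$

and (2) applies.

For (b), let $A=L+\rho R^2+\rho R^2G/B$, $\delta=\rho R^2/A$ and $\kappa=12A/B$. Then $\delta\le1$ and $\kappa\delta\le1/12$. By (2),

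$$\mathbb E[K+\kappa Q]\le2A+4A+6A=12A=\kappa B.$$

Both claims follow. □

Algorithm 2 achieves nearly the bound in (a) with no knowledge of the comparator.

**THEOREM 3.** *For every stream and every comparator, Algorithm 2 satisfies*

$$\mathbb E[K+\kappa Q]\le384\,\Phi+28(\rho+\kappa)\ln N+17\sqrt{\kappa\rho T\ln N}.$$

PROOF. Let $\pi_t$ be the vector of normalized weights, and let $c_{t,i}=\theta_{t,i}(\rho_tm_t+\kappa q_{t,i})$. By the choice of majority and median, copies of total weight at least $1/4$ have $\theta_{t,i}=1$. Likewise, copies of total weight at least $1/4$ have $\theta_{t,i}q_{t,i}=\bar q_t$. Hence

$$\rho_tm_t+\kappa\bar q_t\le4\,\pi_t\cdot c_t.\tag{6}$$

Each $\hat c_{t,i}$ lies in $[0,1]$, where $e^{-x}\le1-x/2\le e^{-x/2}$. The final total weight is thus at most $N\exp(-\frac12\sum_t\pi_t\cdot\hat c_t)$. The final weight of copy $i$ is at least $\exp(-\sum_t\hat c_{t,i})$. Take logarithms and use $\mathbb E_t[\hat c_t]=\varphi c_t/(2\rho)$ to obtain, for each $i$,

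$$\mathbb E\sum_t\pi_t\cdot c_t\le2\,\mathbb E\sum_tc_{t,i}+\frac{4\rho\ln N}{\varphi}.\tag{7}$$

Choose the copy with the smallest $\delta_i\ge\delta_*$. Either $\delta_i\le2\delta_*$, or it is the last copy and $\kappa\delta_iG\le\kappa\delta_0\le1$. Whenever $\theta_{t,i}>0$, this copy makes the same prediction as Algorithm 2. Theorem 1 and (5) therefore give $\mathbb E\sum_tc_{t,i}\le48\Phi+1$.

The query probability is at most $\bar q_t+\varphi$. Combining (6) and (7),

$$\mathbb E[K+\kappa Q]\le384\Phi+8+\frac{16\rho\ln N}{\varphi}+\kappa\varphi T.$$

Substitute the value of $\varphi$ and use $8\le12\rho\ln N$. □

We now turn to optimality. A *profile* $\Pi$ is a multiset of $T$ label–score pairs $(y,z)$ in which both labels occur. We normalize scores to $|z|\le1/8$. The profile is *separable* if $yz\ge0$ for all its entries.

A stream *fits* $\Pi$ if, for some $\mathbf w$ with $\|\mathbf w\|\le1$, its rounds can be matched bijectively to the entries so that $y_t=y$ and $y_t\mathbf w\cdot\mathbf x_t\ge yz$. Let $V(\Pi)$ be the minimax value of $\mathbb E[K+\kappa Q]$ over fitting streams of any dimension. The learner may know $\Pi$, randomize its predictions and use unlimited computation.

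For targets $a<b$, define $D$ for each entry as in Section 3.2, and put

$$H_n=\rho\sum_{(-1,z)\in\Pi}D^{-2},\qquad H_p=\sum_{(+1,z)\in\Pi}D^{-2},\qquad H=H_n+H_p.$$

Let $W$ be $\rho$ times the number of positive entries with $z<b$, plus the number of negative entries with $z>a$. Finally, let

$$\Psi(\Pi)=\inf_{-1/8\le a<b\le1/8}\Big\{W+\frac{(1+\kappa)\rho}{\Delta^2}+\sqrt{\kappa H}\Big\}.\tag{8}$$

The next lemma hides examples of one class, the *guests*, among examples of the other class, the *hosts*. It does so at all margin scales at once.

**LEMMA 2.** *Let $y^*$ be the guest label, let $\omega\in\{1,\rho\}$ be the cost of misclassifying a guest, and let $n>0$. Reserve $\lceil n\rceil$ guest entries of $\Pi$. Choose a set of host entries, with scores $z_i$, and shifts $\sigma_i\in(0,1/4]$ such that $y^*z_i+\sigma_i\ge y^*z$ for every reserved score $z$. Suppose that distinct shifts differ by a factor of at least two, and that $h=\sum_i\sigma_i^{-2}$ satisfies:*

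*(i) $h\sigma_{\min}^2\ge\rho n/4$;*

*(ii) either $n\sigma_i^2\le1$ for all $i$, or $\kappa h\ge\omega n^2/8$.*

*Then $V(\Pi)\ge\omega n/128$.*

PROOF. *The stream.* Cut the chosen hosts of each shift $\sigma$ into blocks of length $\lceil n\sigma^2\rceil$, allowing the last block to be shorter. There are at most $1/(4\sigma_{\min}^2)\le h/n$ distinct shifts, by (i). So there are at most $2h/n$ blocks.

Take orthonormal vectors $\mathbf e_0$, $\mathbf e_*$, and one vector $\mathbf e_J$ for each block $J$. Present the blocks one after another, representing host $i\in J$ by

$$\mathbf x=2z_i\mathbf e_0+\tfrac12\mathbf e_J+\sqrt{\tfrac34-4z_i^2}\;\mathbf e_*.$$

Call a block *live* if the previously flipped blocks contain fewer than $n/2$ examples and their squared shifts sum to less than $1/8$. A live block of shift $\sigma$ is flipped, using a fresh coin, with probability

$$f_\sigma=\frac{n}{64h\sigma^2}\le\frac1{16\rho}.$$

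Other blocks are not flipped. Examples in flipped blocks get label $y^*$, and the others get label $-y^*$.

At most $2\lceil n/2\rceil-1\le\lceil n\rceil$ examples are flipped. Match them to reserved entries, and match each unflipped example to its own entry. For every entry $(y,z)$ still unmatched, append the instance $2z\mathbf e_0+\sqrt{1-4z^2}\,\mathbf e_*$ with label $y$. Put

$$\mathbf w=\tfrac12\mathbf e_0+2y^*\sum_{J\text{ flipped}}\sigma_J\mathbf e_J.$$

Then $\|\mathbf w\|^2\le\frac14+4(\frac18+\frac1{16})=1$. A flipped example has score $z_i+y^*\sigma_i$, and every other example has the score of its entry. The stream therefore always fits $\Pi$. Its distribution does not depend on the learner.

*Liveness.* The expected sum of the squared shifts of flipped blocks is at most $(2h/n)\cdot n/(64h)=1/32$. The expected number of flipped examples is at most $\sum_if_{\sigma_i}=n/64$. By Markov's inequality, each block is live with probability at least $1-\frac14-\frac1{32}>\frac12$.

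*The cost.* Fix the learner's coins and the history before a live block of length $k$ and shift $\sigma$. Up to and including the round of its first query in the block, the learner's actions do not depend on the flip. In each such round, predicting the host label costs $f_\sigma\omega\le1/16$ in expectation. Predicting the guest label costs at least $1-f_\sigma\ge15/16$. The expected cost of the block is thus at least

$$\min\{kf_\sigma\omega,\ f_\sigma\omega+\kappa\}.$$

This minimum is $kf_\sigma\omega$. For $k=1$ this is immediate. For $k\ge2$ we have $n\sigma^2>1$ and $k\le2n\sigma^2$, so (ii) gives $kf_\sigma\omega\le\omega n^2/(32h)\le\kappa$.

Summing over blocks, the expected cost is at least $\frac12\omega\sum_if_{\sigma_i}=\omega n/128$. For each learner, some fixed fitting stream forces at least this cost. □

**THEOREM 4.** *For every $\rho\ge1$, every $\kappa\ge0$ and every separable profile,*

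$$\frac1{640}\min\{\rho T_p,T_n,\Psi(\Pi)\}\le V(\Pi)\le240\min\{\rho T_p,T_n,\Psi(\Pi)\}.$$

*The upper bound is achieved by Algorithm 1 or by a constant prediction. The lower bound holds for nonseparable profiles as well.*

PROOF. *Upper bound.* The two constant predictions cost $\rho T_p$ and $T_n$. By separability, widening $[a,b]$ to contain 0 increases no term of (8), so assume $a\le0\le b$. On a fitting stream, each $\lambda_t$ is then at most 2. It vanishes unless the matched entry is counted in $W$. Also, $D_t$ is at least the value $D$ of the matched entry. Hence

$$L\le2W,\qquad R^2\le5/\Delta^2,\qquad G\le\Delta^2H/\rho.$$

With these upper bounds, $\Phi$ is at most five times the expression in (8). Apply Theorem 2(a) and take the infimum.

*Lower bound.* Put $A=\frac15\min\{\rho T_p,T_n,\Psi(\Pi)\}$. Let $b$ be the $\lceil A/\rho\rceil$-th smallest score of a positive entry. Let $a$ be the $\lceil A\rceil$-th largest score of a negative entry. We apply Lemma 2 with $n=A/\omega$. If the guests are positive, we reserve the $\lceil A/\rho\rceil$ lowest-scoring ones. If they are negative, we reserve the $\lceil A\rceil$ highest-scoring ones.

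Suppose first that $b-a\le\sqrt{\rho/A}$. Take positive guests, and take as hosts the $\lceil A\rceil$ highest-scoring negative entries. Give them the common shift $\sigma=\min\{1/4,\sqrt{\rho/A}\}\ge b-a$. Then $h\sigma^2\ge A=\rho n$ and $n\sigma^2\le1$, so Lemma 2 applies.

Now suppose that $\Delta=b-a>\sqrt{\rho/A}$. For these targets, $W\le2A$ and $\rho/\Delta^2\le A$. At least $A$ negative entries have $D=\Delta$, so $H_n\ge\rho A/\Delta^2$. Therefore

$$5A\le\Psi(\Pi)\le3A+\kappa H/A+\sqrt{\kappa H},$$

which forces $\kappa H\ge A^2$.

Take all negative entries as hosts if $H_n\ge H_p$, and all positive entries otherwise. In both cases, the hosts satisfy $\omega\sum_iD_i^{-2}=\max\{H_n,H_p\}$. Round each $D_i$ up to a power of two to get $\sigma_i\in[\Delta,1/4]$. Such a shift carries the host's score to the opposite target or beyond, as Lemma 2 requires. Since $\omega h\ge\frac14\max\{H_n,H_p\}$, we have

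$$h\sigma_{\min}^2\ge\frac{\rho A}{4\omega}=\frac{\rho n}4,\qquad\kappa h\ge\frac{A^2}{8\omega}=\frac{\omega n^2}8.$$

So Lemma 2 applies again. In both cases $V(\Pi)\ge A/128$. □

**Remarks.** Suppose that $T_n\ge T_p$. Then $H\ge8\rho T$ and $\Delta\le1/4$ in (8), so the last two terms of Theorem 3 are $O(\Psi\ln N)$. Thus Algorithm 2, which does not know the profile, has cost $O(\Psi\log\log T)$ on all such separable profiles simultaneously.

## 5. A WORKED EXAMPLE

Take $\rho=\kappa=1$. Suppose that a vector $\mathbf w$ with $\|\mathbf w\|\le1$ separates the stream. Suppose also that, for a fixed $\alpha>0$ and all $\gamma>0$, only $O(T\gamma^\alpha)$ examples have margin at most $\gamma$. The order of the examples and the dimension are arbitrary.

With targets $\pm\gamma$, we have $R\le1/\gamma$, $L=O(T\gamma^\alpha)$ and $G\le\sum_t\min\{1,4\gamma^2/z_t^2\}$. Summing over dyadic ranges of margins bounds $G$ as in the table. Optimizing $\gamma$ in (2) then gives the last column.

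| Exponent | Order of the bound on $G$ | $\gamma$ | $\mathbb E[K+Q]$ |
|---|---|---|---|
| $\alpha<2$ | $T\gamma^\alpha$ | $T^{-1/(2+\alpha)}$ | $O(T^{2/(2+\alpha)})$ |
| $\alpha=2$ | $T\gamma^2\log(1/\gamma)$ | $(T\log T)^{-1/4}$ | $O(\sqrt{T\log T})$ |
| $\alpha>2$ | $T\gamma^2$ | $T^{-1/4}$ | $O(\sqrt T)$ |

The value $\gamma$ enters only the analysis. Algorithm 1 with $\beta=1/2$ and $\delta=1/12$ achieves all these rates without knowing $\alpha$ or $T$.

In comparison, a guarantee of the form $L+O(R^2+R\sqrt T)$, as in [13], gives $O(T^{(\alpha+2)/(2\alpha+2)})$ from the same information. Our rate is polynomially smaller for every $\alpha>0$. At $\alpha=1$ it improves $T^{3/4}$ to $T^{2/3}$. At $\alpha=2$ it improves $T^{2/3}$ to $\sqrt{T\log T}$.

All three rates are optimal. Consider the separable profile with scores $\pm\frac18(2i/T)^{1/\alpha}$ for $1\le i\le T/2$. With $\gamma=\max\{|a|,|b|\}$, the expression in (8) is at least a constant times

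$$T\gamma^\alpha+\gamma^{-2}+\Big(\sum_{(y,z)\in\Pi}(|z|+\gamma)^{-2}\Big)^{1/2}.$$

The first two terms sum to $\Omega(T^{2/(2+\alpha)})$, and the third is $\Omega(\sqrt T)$. When $\alpha=2$, either $\gamma\ge T^{-1/8}$ and the first term is at least $T^{3/4}$, or the third is $\Omega(\sqrt{T\log T})$. Theorem 4 now gives the matching lower bounds.

The first two terms remain when $\kappa=0$. For $\alpha<2$, ISAL's mistakes and labels together therefore have the same order as the minimax number of mistakes when every label is free.

## 6. CONCLUSIONS

We strengthened the mistake bound of [18] to a joint bound on mistakes and labels, in which the label term is governed by the comparator's inverse squared margins. A first-order algorithm achieves the bound on arbitrary streams. A matching lower bound holds for each separable profile.

The guarantees are in expectation, the lower bound uses dimension up to $T+2$, and we have run no experiments. For nonseparable profiles, the upper bound charges hinge loss while the lower bound counts violations, so the two need not match. We also do not know whether the doubly logarithmic loss of Algorithm 2 is necessary.
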